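# Large control groups and the detection boundary of Bayesian isotonic density regression

Claude

*Autonomous unpublished manuscript*

A dose effect can be tested by fitting a Dirichlet process mixture of normals with monotone mean curves and reporting the posterior probability that two conditional distributions are close. This article shows that such a test can lose its power when control observations are added. We study the untruncated, common-variance model of Wang and Dunson, with all of its hyperpriors, given $n$ controls and $m\to\infty$ exposed subjects. For uniform control responses and one exposed group with a positive, increasing Lipschitz density on the same interval, the transition is located up to logarithmic factors. Below $m=n^{1/3}$, the posterior probability of the null hypothesis tends to one, even when the true Kolmogorov distance is close to one. For $m$ between $n^{1/3}$ and $n^{2/3}$, the detection boundary is $(n^{1/3}/m)^{1/2}$, whereas empirical distribution functions attain $m^{-1/2}$. The inconsistency follows from a general collapse of the posterior onto convolutions of the control distribution. It also occurs, with $m$ a small power of $n$, for suitable densities of any prescribed finite smoothness.

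Key Words: Dependent Dirichlet process; Detection boundary; Interval null hypothesis; Posterior inconsistency; Stochastic ordering; Unbalanced design.

## 1. Introduction

Studies of an uncommon exposure often have many more unexposed than exposed subjects. A registry may supply a very large reference population, and a toxicology experiment may be supplemented with historical controls. One expects the additional controls to sharpen the comparison, or at worst to stop helping. This article asks whether that expectation holds for nonparametric Bayes tests against stochastically ordered alternatives.

Wang and Dunson (2011) modeled ordered conditional densities as normal mixtures whose weights are shared across doses and whose means are independent monotone curves. Their prior is a dependent Dirichlet process (DDP; MacEachern, 1999), and it extends the construction of Dunson and Peddada (2008) for finitely many groups. They established large support, proposed testing whether the Kolmogorov distance between two conditional distributions is below a tolerance, and left consistency and rates open.

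Related theory is mostly positive. Barrientos, Jara and Quintana (2012) studied the support of DDPs. Pati, Dunson and Tokdar (2013) and Norets and Pelenis (2014) proved consistency for predictor-dependent mixtures under a fixed predictor distribution. Chakraborty and Ghosal (2021) treated Bayesian estimation and testing for a monotone mean. The closest work known to us is that of Catalano et al. (2022), whose upper bounds on contraction rates for hierarchical Dirichlet process mixtures depend on the relative sizes of the groups. Upper bounds do not show whether imbalance causes an actual loss. We are not aware of an earlier lower bound for the Wang–Dunson test.

We prove that there is a loss and, in an explicit example, determine its size. The mechanism is simple. To fit many non-normal control responses, the posterior must use many components with small weights. These components respond to dose independently, so a law of large numbers nearly determines the exposed distribution from the control distribution and the hyperparameters. A small exposed sample cannot overturn this determination. In our example, the controls require about $K=n^{1/3}$ components, and the detection boundary is that of a sample of size $m/K$.

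Section 2 describes the model and proves the collapse of the posterior. Section 3 gives the consequences for testing, with matching upper and lower bounds. Section 4 contains some remarks. Proofs are in the Appendix.

## 2. Collapse of the posterior

### 2.1 Model and prior specification

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The response density at dose $x\in[0,1]$ is modeled as

$$f_x(y)=\sum_{h=1}^\infty p_h\,\phi_\sigma\{y-\mu_h-t_h(x)\},\qquad t_h(x)=\sum_{l=1}^k\beta_{hl}b_l(x). \tag{2.1}$$

The $b_l$ form a fixed I-spline basis. We use only that they are nondecreasing, that $b_l(0)=0$ and $b_l(1)=1$, and that $b_1(x)>0$ for $x>0$.

The prior is that of Section 4.3 of the manuscript version of Wang and Dunson (2011), without truncation. Thus $p_h=V_h\prod_{j<h}(1-V_j)$ and, independently given the hyperparameters,

$$V_h\sim\mathrm{Beta}(1,\alpha),\qquad \mu_h\sim N(m_0,\nu_0^{-1}),\qquad \beta_{hl}\sim\pi_0\delta_0+(1-\pi_0)\mathrm{Exp}(\lambda).$$

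The hyperpriors are independent: gamma for $\alpha$, $\nu_0$ and $\lambda$, normal for $m_0$, and beta for $\pi_0$. Independently, $\sigma^{-\gamma}$ has a gamma prior for a fixed $\gamma\ge1$. Wang and Dunson take $\gamma=2$. We include other values because priors with $\gamma=1$ give nearly optimal rates for a single density (Kruijer, Rousseau and van der Vaart, 2010).

We observe $n$ controls at $x=0$ from a density $g_0$, assumed throughout to be of bounded variation and supported in $[0,1]$. Independently, we observe $m=m_n\to\infty$ exposed subjects. Their doses are drawn from a fixed distribution $\zeta$ on $(0,1]$, and their responses have conditional densities $g_x$. Capital letters $F_x$ and $G_x$ denote the corresponding distributions and distribution functions.

Let $\Pi_n$ be the posterior given the controls alone. A statement holds *a posteriori* if its posterior probability given all the data tends to one in probability. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and

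$$\ell=\log n,\qquad K=n^{1/(1+\gamma)},\qquad \eta=\ell^6/K.$$

The constants $c,C>0$ may change from line to line, and $n$ is taken sufficiently large.

### 2.2 Information supplied by the controls

Put $\vartheta=(\sigma,(p_h),(\mu_h))$ and $\xi=(\pi_0,\lambda)$. The control likelihood depends only on $\vartheta$. Hence, under $\Pi_n$, the variables $(\xi,t_1,t_2,\ldots)$ retain their prior distribution and are independent of $\vartheta$.

The first two lemmas adapt the moment matching method of Ghosal and van der Vaart (2001, 2007). For a density $f$, let $f^+$ denote a density equal to $(1-n^{-1})f+n^{-2}$ on $[0,1]$.

**Lemma 1.** Let $n^{-1}\le\sigma\le\ell^{-1}$.

(a) There are at most $\exp(\ell^2/\sigma)$ functions $\bar f$ such that every normal location mixture $f$ with bandwidth at least $\sigma$ satisfies $f\le\bar f\le f+n^{-2}$ on $[0,1]$ for one of them.

(b) Let $P_0$ and $P_1$ be distributions on $[0,1]$, with $P_1$ stochastically at least as large as $P_0$. Given $\sigma$, the prior probability that $f_x\ge(\phi_\sigma*P_x)^+$ on $[0,1]$ for both $x=0$ and $x=1$ is at least $\exp(-\ell^2/\sigma)$.

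**Lemma 2.** For each fixed $a\ge3$, with probability tending to one,

$$\Pi_n\{\sigma<(K\ell^a)^{-1}\ \text{ or }\ d_H^2(f_0,g_0)>\ell^{a+3}/K\}\le\exp(-K\ell^{a-1}).$$

An accurate fit requires a small bandwidth, and a small bandwidth requires small weights. To quantify this, define

$$w_n=\eta+\sup\{\sigma: d_H^2(\phi_\sigma*P,g_0)\le\eta\text{ for some }P\}.$$

**Lemma 3.** (a) We have $w_n\to0$. If $g_0$ is piecewise polynomial, then $w_n\le n^{-c}$. If $g_0$ is uniform on $[0,1]$, then $w_n\le101\eta$.

(b) If $d_H^2(f_0,g_0)\le\eta$, then the intercepts $\mu_h$ in any interval of length $\sigma$ have total weight at most $Cw_n$. In particular, $\max_hp_h\le Cw_n$.

### 2.3 Concentration on convolutions

The next theorem does not need the spline form of the curves. The $t_h$ may be any random nondecreasing functions with $t_h(0)=0$ that are iid given an arbitrary hyperparameter $\xi$, provided $(\xi,t_1,t_2,\ldots)$ is independent of $\vartheta$. Let $\Gamma_{\xi,x}$ be the distribution of $t_h(x)$ given $\xi$, and put

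$$z_m=\Pr(t_1\equiv\cdots\equiv t_m\equiv0).$$

Under the prior of Section 2.1, $z_m=E(\pi_0^{km})\ge cm^{-C}$.

**Theorem 1.** Suppose that $g_x=r_xg_0$, where $0\le r_x\le C$ and $r_x=0$ wherever $g_0=0$. Suppose also that $z_1>0$ and $mw_n\to0$. Fix $\delta>0$.

(a) For every fixed $x$, a posteriori $\|F_x-G_0*\Gamma_{\xi,x}\|_\infty\le\delta$.

(b) Let $R_x(t)=\int r_x(y+t)g_0(y)\,dy$. If $z_m=e^{-o(m)}$, then a posteriori

$$\iint R_x(t)\,\Gamma_{\xi,x}(dt)\,\zeta(dx)\ge1-\delta.$$

Under the prior of Section 2.1, part (a) confines the posterior to a neighborhood of a family with two parameters, $\pi_0$ and $\lambda$. In this family, exposure adds a random amount that is independent of the baseline response. Part (b) restricts which members of the family the exposed data can select.

## 3. Hypothesis testing

We now return to the prior of Section 2.1. Let $d(x,x')=\|F_x-F_{x'}\|_\infty$. The test of Wang and Dunson reports the posterior probability of

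$$H_0(x,x'):\ d(x,x')<\epsilon,$$

with $\epsilon=0.05$ as the default. By monotonicity, the global null hypothesis $H_0(0,1)$ implies all the local ones. Write $d=d(0,1)$, and let $d^*=\|G_0-G_1\|_\infty$ be its true value.

### 3.1 Fixed alternatives

If $g_0$ is uniform, then $R_x(t)=1-G_x(t)$ for $t\ge0$. Thus every positive shift is penalized when $g_x$ is positive on $[0,1]$, however large the true effect.

**Corollary 1.** Fix $\epsilon\in(0,1/2)$.

(a) Let $g_0$ be uniform on $[0,1]$, and let the $g_x$ be supported on $[0,1]$ with $c\le g_x\le C$ there. If $m=o(K/\ell^6)$, then $\Pr\{H_0(0,1)\mid\text{Data}\}\to1$ in probability.

(b) For every integer $j\ge0$, there are $c>0$ and a stochastically increasing family of densities $g_x\in C^j(\mathbb R)$ with $d^*>1-\epsilon$, such that the same conclusion holds whenever $m\le n^c$.

An example for part (a) is $g_x(y)\propto e^{\theta xy}$ on $[0,1]$, for which $d^*\to1$ as $\theta\to\infty$. Part (b) shows that the discontinuities of the uniform density are not needed.

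Fixing the hyperparameters does not solve the problem. If $\xi$ is fixed with $\pi_0>0$, Theorem 1(a) makes $d$ converge to $\|G_0-G_0*\Gamma_{\xi,1}\|_\infty$ regardless of the true effect. If this number exceeds $\epsilon$, the test rejects even when $g_x\equiv g_0$.

### 3.2 The detection boundary

Suppose that all exposed subjects receive dose $x=1$, and that

$$g_0(y)=1,\qquad g_1(y)=1+\rho\psi(y),\qquad 0\le y\le1. \tag{3.1}$$

Here $\psi$ is a fixed, nonzero, nondecreasing Lipschitz function with $\int_0^1\psi=0$ and $\psi(0)>-1$. The effect size $\rho\in[0,1]$ may depend on $n$, and $d^*$ is a fixed positive multiple of $\rho$. Define

$$\Delta_n=(K/m)^{1/2}.$$

**Theorem 2.** Under (3.1), there is a constant $A$ such that, if $K\ell^A\le m\le K^2$, then a posteriori

$$|d-d^*|\le\ell^A\Delta_n \tag{3.2}$$

and

$$d\le\ell^A\,\frac{(d^*)^2+K^{-1}}{\Delta_n}. \tag{3.3}$$

By (3.2), effects well above $\Delta_n$ are estimated with vanishing relative error. By (3.3), effects well between $(K\Delta_n)^{-1}$ and $\Delta_n$ are shrunk to a vanishing fraction of their size. The following is an immediate consequence.

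**Corollary 2.** Under the conditions of Theorem 2, use a tolerance $\epsilon_n$.

(a) If $\ell^A\Delta_n=o(\epsilon_n)$, the posterior probability of $H_0(0,1)$ tends to one when $d^*\le\epsilon_n/2$, and to zero when $d^*\ge2\epsilon_n$.

(b) If $\epsilon_n=o(\Delta_n/\ell^A)$ and $\ell^A/(K\Delta_n)=o(\epsilon_n)$, it tends to one when $d^*=2\epsilon_n$, although the null hypothesis is then false.

The range in (b) is nonempty when $m=o(K^2/\ell^{2A})$, and it reaches the range in (a) up to logarithmic factors. In this sense $\Delta_n$ is the detection boundary. By comparison, the two empirical distribution functions estimate $d^*$ with error $O_p(m^{-1/2})$.

For example, take the original prior, $\gamma=2$, and $m=n^{1/2}$. Up to logarithmic factors, the test misses an effect of twice the tolerance for every tolerance between $m^{-1/2}$ and $m^{-1/6}$. With $\gamma=1$, the result covers $m=n^{1-\delta}$ for every $\delta\in(0,1/2)$, and the boundary is $n^{-1/4+\delta/2}$.

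For a fixed effect in (3.1), Corollary 1(a) and (3.2) place the transition from inconsistency to consistency at $m=K$, up to logarithmic factors.

## 4. Remarks

Large support of the prior does not ensure that the test is consistent as both group sizes increase. Nor is the failure in (3.1) caused by an inadequate spline basis, since the same prior is consistent for the same pair of densities at other sample sizes. With $\gamma=2$, a fixed effect and $m=o(n^{1/3}/\ell^6)$, the posterior sends $d$ to zero. If all but $m^2$ of the controls are discarded, (3.2) shows that it sends $d$ to $d^*$.

The choice of bandwidth prior involves a tradeoff. Moving from $\gamma=2$ to $\gamma=1$ allows a finer fit to the controls, but it raises the exposed sample size required in (3.1) from $n^{1/3}$ to $n^{1/2}$.

Our results are asymptotic and concern the exact posterior of the untruncated model. They do not cover a fixed truncation level or component-specific variances, and they make no claim about the data analysis of Wang and Dunson. The matching bounds are proved for (3.1). The boundary for other control densities, and for designs with $m$ proportional to $n$, remains open.

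## Appendix: Proofs

We first record a standard likelihood bound, of the kind used by Ghosal, Ghosh and van der Vaart (2000). Let $Y_1,\ldots,Y_j$ be iid from $g$. Let $\nu$ be a probability measure, not depending on these observations, on densities $f$ with $d_H^2(f,g)\le\kappa$ and $\log(g/f)\le b$, where $b\ge1$. Then, with probability at least $1-1/\ell$,

$$\int\prod_{i=1}^j\frac fg(Y_i)\,d\nu(f)\ge\exp\{-\ell(1+5jb\kappa)\}. \tag{A.1}$$

Indeed, $-\log z\le2(1-\sqrt z)+4b(1-\sqrt z)^2$ for $z\ge e^{-b}$, so $\int g\log(g/f)\le5b\kappa$. Since the likelihood ratio has mean at most one, the negative part of its logarithm has mean at most $1+5jb\kappa$. Jensen's and Markov's inequalities give (A.1).

We also use repeatedly that $|\sqrt{F(B)}-\sqrt{G(B)}|\le d_H(f,g)$ for every Borel set $B$.

**Proof of Lemma 1:** Periodize $\phi_\sigma$ with period 6. Its Fourier coefficients are $\exp(-\pi^2\sigma^2j^2/18)/6$. Truncation at degree $D=\lceil C\sqrt\ell/\sigma\rceil$ gives a trigonometric polynomial within $n^{-4}$ of $\phi_\sigma$ on $[-2,2]$.

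(a) A mixture with larger bandwidth is also a mixture with bandwidth $\sigma$. Mixing mass outside $[-1,2]$ contributes at most $n^{-4}$ on $[0,1]$. So on $[0,1]$, $f$ is within $2n^{-4}$ of a trigonometric polynomial with $2D+1$ coefficients bounded by one. Round the coefficients to multiples of $n^{-6}$ and add $n^{-3}$. This produces at most $n^{CD}\le\exp(\ell^2/\sigma)$ suitable functions.

(b) Let $U$ be uniform on $[0,1]$. The distributions $(1-n^{-1})P_x+n^{-1}U$, $x=0,1$, have a coupling on $\{0\le u\le v\le1\}$. By Carathéodory's theorem, some distribution on at most $4D+1$ points of this triangle has the same marginal trigonometric moments up to degree $D$.

For each of these points, require $V_h$, $\mu_h$ and $t_h(1)$ to be within $n^{-8}$ of the values that reproduce this discrete distribution. On a fixed compact set of hyperparameters with positive prior probability, each requirement has probability at least $n^{-C}$. Together they therefore have probability at least $n^{-CD}$. They imply that

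$$f_x\ge(1-n^{-1})\phi_\sigma*P_x+n^{-1}\phi_\sigma*U-Cn^{-4}\quad\text{on }[0,1].$$

The result follows because $\phi_\sigma*U\ge1/3$ there. ∎

**Proof of Lemma 2:** Bounded variation gives $d_H^2(\phi_\sigma*g_0,g_0)\le\|\phi_\sigma*g_0-g_0\|_1\le C\sigma$. The prior probability of $\sigma\in[1/K,2/K]$ is at least $\exp(-CK^\gamma)$, and $n/K=K^\gamma\ge K$. Apply Lemma 1(b) with $P_0=P_1=G_0$, followed by (A.1) with $b=C\ell$. With probability tending to one, the integrated control likelihood ratio is at least $\exp(-C\ell^2K^\gamma)$.

The contribution of $\{\sigma<(K\ell^a)^{-1}\}$ to this integral has expectation at most its prior probability, which is at most $\exp(-cK^\gamma\ell^a)$. Markov's inequality handles this set.

For the remaining bandwidths, we use bracketing as in Wong and Shen (1995). Put $\eta'=\ell^{a+3}/K$. If $d_H^2(f_0,g_0)>\eta'$, the bracket from Lemma 1(a) satisfies $\int(\bar fg_0)^{1/2}\le1-\eta'/2+n^{-1}$. Hence

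$$\Pr\Big\{\prod_i(\bar f/g_0)(Y_i)>e^{-n\eta'/2}\Big\}\le e^{1-n\eta'/4}.$$

There are at most $\exp(K\ell^{a+2})$ brackets, while $n\eta'=K^\gamma\ell^{a+3}$. With probability tending to one, all these likelihood ratios are therefore at most $e^{-n\eta'/2}$. Dividing by the lower bound for the integral completes the proof. ∎

**Proof of Lemma 3:** (a) Let $f=\phi_\sigma*P$ satisfy $d_H^2(f,g_0)\le\eta$. Then the characteristic function of $g_0$ satisfies

$$|\hat g_0(\omega)|\le e^{-\sigma^2\omega^2/2}+2\sqrt\eta.$$

If $w_n\not\to0$, then $\hat g_0$ has Gaussian decay and $g_0$ is analytic, contradicting its compact support.

Suppose that $g_0$ is piecewise polynomial, and let $j\ge0$ be the lowest order of a derivative having a jump. Integration by parts shows that $\omega^{j+1}\hat g_0(\omega)$ is a nonzero finite exponential sum plus $O(1/\omega)$. Averaging its squared modulus gives $\sup_{[T,2T]}|\hat g_0|\ge cT^{-j-1}$ for large $T$. Choosing $T$ with $cT^{-j-1}=3\sqrt\eta$ gives $\sigma\le\sqrt\ell/T$, which is polynomially small.

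Suppose that $g_0$ is uniform. Since $f(y)e^{y^2/(2\sigma^2)}$ is log-convex, $f(y)^2\le e\,f(y-s)f(y+s)$ for $0<s\le\sigma$. By the Cauchy–Schwarz inequality,

$$F([0,s])^2\le e\,F([-s,0])\,F([s,2s]).$$

If $\sigma\ge100\eta$, take $s=100\eta$. The left side is then at least $(81\eta)^2$ and the right side is at most $121e\eta^2$, a contradiction.

(b) Let $I'$ be the $\sigma$-neighborhood of the interval. The weight in question is at most $2F_0(I')\le4G_0(I')+4\eta\le C(\sigma+\eta)$. ∎

**Proof of Theorem 1:** Write $(X_j,Y_j)$ for the exposed observations and $\Lambda_0=\prod_jf_{X_j}(Y_j)/g_0(Y_j)$. The full posterior is proportional to $\Lambda_0\,d\Pi_n$.

Expand the product over the components in (2.1). Each term involves at most $m$ curves, and these all vanish with probability at least $z_m$. Averaging over $\xi$ and the curves gives

$$E\Big\{\prod_jf_{X_j}(Y_j)\,\Big|\,\vartheta\Big\}\ge z_m\prod_jf_0(Y_j). \tag{A.2}$$

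If $d_H^2(f_0,g_0)\le\eta$, then for fixed $u\in(0,1)$ the probability that $f_0(Y_j)<(1-u)g_0(Y_j)$ for some $j$ is at most $Cm\eta/u^2$, which tends to zero. By Lemma 2 and Fubini's theorem, with probability tending to one,

$$\int\Lambda_0\,d\Pi_n\ge\tfrac12z_m(1-u)^m. \tag{A.3}$$

Also $z_m\ge z_1^m$ by Jensen's inequality.

Put $T=\iint r_x(y)f_x(y)\,dy\,\zeta(dx)$, so that $T\le C$. For any parameter set $\mathcal C$, averaging over the exposed sample gives

$$E\int_{\mathcal C}\Lambda_0\,d\Pi_n=\int_{\mathcal C}T^m\,d\Pi_n. \tag{A.4}$$

This comparison with a density other than the truth is familiar from the theory of misspecified models (Kleijn and van der Vaart, 2006). Since $m=o(1/w_n)$, (A.3) and (A.4) show that a set of $\Pi_n$-probability $O(e^{-c/w_n})$ has vanishing posterior probability. By Lemma 2 and $K\ge1/w_n$, we may thus restrict attention to $d_H^2(f_0,g_0)\le\eta$. There $\sum_hp_h^2\le Cw_n$ by Lemma 3.

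(a) Under $\Pi_n$, given $(\vartheta,\xi)$, $F_x(y)$ is a $p_h$-weighted average of independent variables in $[0,1]$, with mean $(F_0*\Gamma_{\xi,x})(y)$. Apply Hoeffding's inequality at $O(1/\delta)$ quantiles of this continuous distribution function. The conditional probability that $\|F_x-F_0*\Gamma_{\xi,x}\|_\infty>\delta/2$ is at most $C\delta^{-1}\exp(-c\delta^2/w_n)$. Since $\|F_0-G_0\|_\infty\le\sqrt\eta$, part (a) follows.

(b) Likewise, $T$ is a weighted average of bounded, conditionally independent variables. Its conditional mean is within $C\sqrt\eta$ of $\iint R_x\,d\Gamma_{\xi,x}\,d\zeta$. Hence, a posteriori, $T$ is within $\delta/2$ of that integral. If $z_m=e^{-o(m)}$, then (A.3) with $u=\delta/4$ and (A.4) show that $T>1-\delta/2$ a posteriori. ∎

**Proof of Corollary 1:** Let $e(\xi)=\iint\min(t,1)\,\Gamma_{\xi,x}(dt)\,\zeta(dx)$. We have $\min\{t_h(x),1\}\ge b_1(x)\min(\beta_{h1},1)$ and $\int b_1\,d\zeta>0$. Since the $\beta_{hl}$ are identically distributed given $\xi$, for $g_0\le2$ it follows that

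$$\|G_0-G_0*\Gamma_{\xi,1}\|_\infty\le2k\,E\{\min(\beta_{h1},1)\mid\xi\}\le Ce(\xi). \tag{A.5}$$

(a) Here $1-R_x(t)=G_x(t)\ge c\min(t,1)$. Lemma 3 and Theorem 1(b) show that $e(\xi)$ is a posteriori below any fixed positive number. Theorem 1(a), at $x=0$ and $x=1$, and (A.5) give the same for $d$.

(b) Let $g_x(y)\propto g_0(y)e^{\theta xy}$. Fix $\theta$ so that $d^*>1-\epsilon/2$ when $g_0$ is uniform. Now take $g_0\in C^j(\mathbb R)$ to be piecewise polynomial, positive on $(0,1)$, bounded by 2, and within $\delta$ of the uniform density in $L_1$. This changes $d^*$ and every $R_x(t)$ by at most $C_\theta\delta$. Thus $1-R_x(t)\ge c_\theta\min(t,1)-C_\theta\delta$. The argument for (a) gives $d\le C'_\theta\delta$ a posteriori whenever $mw_n\to0$. Choose $\delta$ small and use Lemma 3(a). ∎

For the rest of the Appendix, assume (3.1). We write $a\lesssim b$ if $a\le C\ell^Cb$, with $C$ independent of $n$, $m$, $\rho$ and the constant $A$ in Theorem 2. Put $N=\lceil K\ell^7\rceil$, and let $\mathcal B$ be the set of $\vartheta$ satisfying

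$$d_H^2(f_0,g_0)\le\eta,\qquad (K\ell^3)^{-1}\le\sigma\le100\eta,\qquad \sum_{h>N}p_h\le n^{-3}.$$

**Lemma 4.** With probability tending to one, $\Pi_n(\mathcal B^c)\le e^{-K}$. On $\mathcal B$,

$$\max_hp_h\lesssim K^{-1},\qquad \sum_hp_h^2\gtrsim K^{-1},\qquad \|f_0\|_\infty\lesssim1,\qquad \sup_{[0,1]}\log(1/f_0)\lesssim1.$$

**Proof of Lemma 4:** Lemmas 2 and 3 handle the first two conditions defining $\mathcal B$. For the third, fix $\sigma$ in the stated range. Moving each intercept to the nearest point of $[0,1]$ cannot decrease $f_0$ on $[0,1]$. So, by Lemma 1(b), the integrated control likelihood given $\sigma$ is at least $e^{-K\ell^5}/4$ times its supremum. Consequently,

$$\Pi_n(\cdot\mid\sigma)\le4e^{K\ell^5}\,\Pi(\cdot\mid\sigma),$$

where $\Pi$ is the prior. Given $\alpha$, the prior probability of $\sum_{h>N}p_h>n^{-3}$ is

$$\Pr\{\mathrm{Poisson}(3\alpha\ell)\ge N\}\le(3e\alpha\ell/N)^N.$$

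By the gamma tail of $\alpha$, the unconditional probability is at most $Ce^{-cN/\ell}\le Ce^{-cK\ell^6}$. This proves the first assertion.

On $\mathcal B$, Lemma 3(b) gives $\max p_h\le C\eta$ and $\|f_0\|_\infty\le C\eta/\sigma$. The Cauchy–Schwarz inequality gives $\sum p_h^2\ge1/(2N)$.

Finally, every subinterval of $[0,1]$ of length $4\eta$ has $F_0$-mass at least $\eta$. Thus every $y\in[0,1]$ is within $4\eta$ of a point $y'$ with $f_0(y')\ge1/4$. Components with $|\mu_h-y'|\le\sigma\ell$ contribute at least $1/8$ to $f_0(y')$. Therefore $f_0(y)\ge\frac18\exp\{-(4\eta/\sigma+\ell)^2/2\}$, and $\eta/\sigma\le\ell^9$. ∎

**Proof of Theorem 2:** Let $\Lambda=\prod_{j\le m}f_1(Y_j)/g_1(Y_j)$, and let $\hat G_1$ be the empirical distribution of the exposed responses.

We use a standard principle (Ghosal et al., 2000; see Castillo, 2008, for its use in lower bounds). Suppose that $S\to\infty$ and that $\int\Lambda\,d\Pi_n\ge e^{-S}$ with probability tending to one. By Fubini's theorem and Markov's inequality, a set $\mathcal C$ has vanishing posterior probability in either of two cases:

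(i) $\Pi_n(\mathcal C)\le Ce^{-2S}$ with probability tending to one;

(ii) some event for the exposed sample has true probability tending to one, but probability at most $Ce^{-2S}$ under every parameter in $\mathcal C$.

*Step 1: proof of (3.2).* For $\vartheta\in\mathcal B$, let $P_0$ be the mixing distribution obtained by moving each intercept to the nearest point of $[0,1]$. Put $\tilde f_0=\phi_\sigma*P_0$. Then $\tilde f_0\ge f_0$ on $[0,1]$, so $d_H^2(\tilde f_0,g_0)\le\eta$. Define $dP_1\propto g_1\,dP_0$ and $\tilde f_1=\phi_\sigma*P_1$. Since $g_1$ is nondecreasing, $P_1$ is stochastically at least as large as $P_0$.

Extend $g_1$ from $[0,1]$ to a continuous function $\bar g$ that is constant on either side. It is Lipschitz and satisfies $c\le\bar g\le C$, uniformly in $\rho$. For $\chi(y)=\int\bar g(\mu)\phi_\sigma(y-\mu)\,dP_0(\mu)$, the Cauchy–Schwarz inequality gives

$$\int\frac{(\chi-\bar g\tilde f_0)^2}{\bar g\tilde f_0}\le C\iint(y-\mu)^2\phi_\sigma(y-\mu)\,dP_0(\mu)\,dy=C\sigma^2.$$

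Also $\|(\bar g\tilde f_0)^{1/2}-g_1^{1/2}\|_2^2\le C\eta$. Normalizing $\chi$ gives $\tilde f_1$, and at most doubles the $L_2$ distance of its square root from $g_1^{1/2}$. Hence $d_H^2(\tilde f_1,g_1)\le C\eta$.

By Lemma 1(b), the integrated likelihood of both samples given $\sigma$ is at least

$$\tfrac14e^{-K\ell^5}\prod_{\text{controls}}f_0(Y_i)\prod_{\text{exposed}}\tilde f_1^+(Y_j)$$

for every $\vartheta\in\mathcal B$ having that bandwidth. Integrate this inequality over $\mathcal B$ under the prior, and divide by the integrated control likelihood. This gives

$$\int\Lambda\,d\Pi_n\ge\tfrac14e^{-K\ell^5}\int_{\mathcal B}\prod_j(\tilde f_1^+/g_1)(Y_j)\,d\Pi_n.$$

By (A.1) and $m\le K^2$, the principle applies with $S=K\ell^9$.

Consider the event $\|\hat G_1-G_1\|_\infty\le(S/m)^{1/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation $u$ by $2e^{-2mu^2}$ (Massart, 1990). So (ii) gives $\|F_1-G_1\|_\infty\le2(S/m)^{1/2}$ a posteriori. Lemma 2 with $a=11$ and (i) give $\|F_0-G_0\|_\infty\lesssim K^{-1/2}\le\Delta_n$ a posteriori. This proves (3.2).

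*Step 2: a smaller value of $S$.* On $\mathcal B$ we have $d_H^2(f_0,g_1)\lesssim\rho^2+K^{-1}$. By (A.2), Lemma 4 and (A.1), the principle also applies with

$$S=\ell^{a_0}m(\rho^2+K^{-1}),$$

for a fixed $a_0$. We take $a_0$ large enough that $\eta\le S/m$ and $d_H^2(f_0,g_1)\le S/m$ on $\mathcal B$.

If $S>K/\ell^7$, then $\Delta_n^2\lesssim\rho^2+K^{-1}$. In that case (3.2) gives $d\lesssim\rho+\Delta_n\lesssim(\rho^2+K^{-1})/\Delta_n$, which is (3.3). Arguing along subsequences, we may therefore assume $S\le K/\ell^7$. By (i), we may restrict attention to $\vartheta\in\mathcal B$ and $\lambda\le CS$. On this set $\lambda\sigma\le1/4$.

Write $t_h$ for $t_h(1)$, and define

$$q=1-\pi_0^k,\qquad M=\#\{h\le N:t_h\ne0\},\qquad W=\|f_1-f_0\|_1.$$

We bound $M$ in terms of $W$ using the prior, and $W$ in terms of $M$ using the exposed data.

*Step 3: a posteriori, $M\lesssim KW+S$.* Work under $\Pi_n$, conditionally on $(\vartheta,\xi)$ in the restricted set. Let $(t'_h)$ be an independent copy of $(t_h)$, and put

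$$a_h(y)=p_h\{\phi_\sigma(y-\mu_h-t_h)-\phi_\sigma(y-\mu_h-t'_h)\},\qquad Z=\sum_ha_h,\qquad v=\sum_hEa_h^2.$$

The $a_h(y)$ are independent and symmetric, and $|a_h|\lesssim1$ by Lemma 4. Also $v\lesssim\sum_hE|a_h|\le2\|f_0\|_\infty\lesssim1$. Consequently $EZ^4\le3v^2+\sum_hEa_h^4\lesssim v$. Hölder's inequality now gives, at each $y$ with $v(y)>0$,

$$E|Z|\ge v^{3/2}/(EZ^4)^{1/2}\gtrsim v.$$

Given $t_h\ne0$, the density of $t_h$ is at most $\lambda$. Hence $\Pr(|t_h-t'_h|>\sigma)\ge q(1-2\lambda\sigma)\ge q/2$, and

$$2EW\ge E\|Z\|_1\gtrsim\int v\ge\frac{cq}\sigma\sum_hp_h^2\gtrsim q.$$

For concentration, we use the martingale argument of Yurinskii (1974). Write $W=\|\sum_hU_h\|_1$, where $U_h$ is the change in component $h$. The $U_h$ are independent, with $\|U_h\|_1\le2p_h1(t_h\ne0)$. Removing $U_h$ changes $W$ by at most $\|U_h\|_1$. So the $h$th Doob martingale difference of $W$ is bounded by $4p_h$ and has conditional variance at most $4qp_h^2$. With $\bar p=\max_hp_h\lesssim K^{-1}$, Bernstein's inequality for martingales (Freedman, 1975) gives

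$$W\ge EW-C\{(q\bar pS)^{1/2}+\bar pS\}$$

except with probability $e^{-2S}$. By the arithmetic–geometric mean inequality, this implies $q\lesssim W+S/K$.

Finally, $M$ is binomial with parameters $N$ and $q$, so $M\le2Nq+2S$ except with probability $e^{-2S}$. By (i), a posteriori

$$M\lesssim KW+S. \tag{A.6}$$

*Step 4: a posteriori, $W\lesssim(M+S)/(Km)^{1/2}$.* For $0\le j\le N$, let $\mathcal A_j$ consist of the unions of at most $3j$ subintervals of $[0,1]$ with endpoints in $n^{-3}\mathbb Z$ and total length at most $j\ell^8/K$. Then $|\mathcal A_j|\le n^{Cj}$. Put

$$\tau_j=\ell^5(j+S)/(Km)^{1/2}.$$

Consider a binomial proportion based on $m\ge K$ trials, with mean at most $Cj\ell^8/K$. By Bernstein's inequality, it deviates from its mean by $\tau_j$ with probability at most $2\exp\{-c\ell^2(j+S)\}$. Hence the event

$$\mathcal E=\{\hat G_1(B)\ge G_1(B)-\tau_j\ \text{ for all }j\le N\text{ and }B\in\mathcal A_j\}$$

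has true probability tending to one. It does not depend on the parameters.

Take a parameter with $\vartheta\in\mathcal B$ and $W>6\tau_M$, and set

$$u(y)=\sum_{h\le N:\,t_h\ne0}p_h\{\phi_\sigma(y-\mu_h)-\phi_\sigma(y-\mu_h-t_h)\}.$$

Then $\|f_0-f_1-u\|_1\le2n^{-3}$ and $\int u_+\ge W/2-n^{-3}$. Since $u/\phi_\sigma$ is a nonzero linear combination of at most $2M$ real exponentials, $u$ has at most $2M-1$ zeros.

Intersect $\{u>0\}$ with $[0,1]$ and with the union of the $M$ intervals $[\mu_h-\sigma\ell,\mu_h+\sigma\ell]$ corresponding to the terms of $u$. Round the endpoints inward to $n^{-3}\mathbb Z$. The result is a set $B\in\mathcal A_M$. These three operations remove at most $\eta$, $2e^{-\ell^2/2}$ and $6Mn^{-3}\|f_0\|_\infty$, respectively, from $\int u_+$. Thus

$$F_0(B)-F_1(B)\ge W/2-2\eta.$$

By Step 2, $\eta\le S/m=o(\tau_M)$ and

$$|F_0(B)-G_1(B)|\le2\{G_1(B)S/m\}^{1/2}+S/m=o(\tau_M),$$

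uniformly in the parameter. It follows that $F_1(B)\le G_1(B)-2\tau_M$. On $\mathcal E$ we then have $\hat G_1(B)\ge F_1(B)+\tau_M$, which has probability at most $e^{-2S}$ under $f_1$. By (ii), a posteriori

$$W\le6\tau_M\lesssim(M+S)/(Km)^{1/2}. \tag{A.7}$$

*Step 5: proof of (3.3).* Combining (A.6) and (A.7) gives $W\lesssim\Delta_nW+S/(Km)^{1/2}$. Since $\Delta_n\le\ell^{-A/2}$, the first term on the right can be absorbed on the left when $A$ is large enough. Therefore, a posteriori,

$$d\le W\lesssim\frac S{(Km)^{1/2}}\lesssim\frac{\rho^2+K^{-1}}{\Delta_n}.$$

As $d^*$ is a fixed positive multiple of $\rho$, this is (3.3). ∎
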